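# Optimal Sample Size for Randomly Initialized Wirtinger Flow in Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many measurements randomly initialized Wirtinger flow needs for blind deconvolution in dimension $K$. Earlier guarantees require $m\gtrsim K^3\log^{11}m$, or $m\gtrsim\mu^2K\log^{12}m$ for a filter of Fourier coherence $\mu$. We prove that $m\gtrsim\nu^2K\log m$ suffices when the random start is small and the early steps are capped. Here $\nu\le2\mu$ is a locally averaged coherence. The method reaches accuracy $\epsilon$ in $O(\log(m/\epsilon))$ iterations, without regularization or spectral initialization. The condition becomes $m\gtrsim K\log K$ for a uniformly random filter and $m\gtrsim K^2$ for an arbitrary one. Both orders are optimal at constant step size. For the unmodified algorithm, with a unit-norm start and a fixed step $\eta\lesssim\log^{-2}m$, we show that $m\gtrsim\nu^2K\log^3m$ suffices. The proof rests on a covering bound: when one block of measurements varies, the reachable iterates stay near a set of polynomial size.

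## 1 Introduction

In the subspace model of blind deconvolution (BD), one observes

$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j,\qquad 1\le j\le m, \tag{1}$$

and seeks the filter $h^\star\in\mathbb C^K$ and the signal $x^\star\in\mathbb C^K$. The $a_j$ are independent $\mathcal{CN}(0,I_K)$ vectors. The matrix $B$ with rows $b_j^{\mathsf H}$ consists of the first $K<m$ columns of the unitary $m$-point Fourier matrix. We ask how large $m$ must be for a gradient method to succeed from a point chosen without looking at the data.

### 1.1 Related Works

Our starting point is Theorem 1 of Anonymous (2026). It gives two-stage convergence from a unit-norm random start when $m\gtrsim K^3\log^{11}m$ and $\eta\lesssim\log^{-5}m$. That paper's experiments indicate a nearly linear threshold. Dong & Shi (2019) and Dong et al. (2018) state a guarantee for demixing from a random start. For one source it requires $m\gtrsim\mu^2K\log^{12}m$ and allows a constant step size.

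The table compares sufficient sample sizes. Its last column uses the fact that a uniformly random filter has $\mu^2\asymp\log K$.

| Work | Method | Sufficient $m$ | Random filter |
|---|---|---|---|
| Ahmed et al. (2014) | convex lifting | $\mu^2K\log^3m$ | $K\log^4K$ |
| Li et al. (2019) | spectral start, penalty | $\mu^2K\log^2m$ | $K\log^3K$ |
| Pinilla & Egiazarian (2027) | spectral start, constraints | $\mu^2K\log K$ | $K\log^2K$ |
| Ma et al. (2018) | spectral start | $\mu^2K\log^9m$ | $K\log^{10}K$ |
| Dong & Shi (2019) | random start | $\mu^2K\log^{12}m$ | $K\log^{13}K$ |
| Anonymous (2026) | random start | $K^3\log^{11}m$ | $K^3\log^{11}K$ |
| **Theorem 1(i)** | random start | $\nu^2K\log^3m$ | $K\log^3K$ |
| **Theorem 1(ii)** | small random start | $\nu^2K\log m$ | $K\log K$ |

Several of our tools have earlier sources. The equal-norm representation and the split into signal and mismatch come from Anonymous (2026), whose proof also contains a doubly logarithmic crossing time. Leave-one-out analysis of gradient descent was developed by Ma et al. (2018) and extended to random starts by Chen et al. (2019). Ma & Fattahi (2024) combined it with an adaptive covering in matrix completion. Our repeated covering of a few expanding directions follows the squeezing argument for attractors (Eden et al., 1994). The comparison of two starts near a saddle is due to Jin et al. (2017).

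Small initialization has been analyzed for matrix sensing (Stöger & Soltanolkotabi, 2021) and matrix completion (Kim & Chung, 2022). Our step cap serves the same purpose as the damping of Xu et al. (2023).

### 1.2 Main Contributions

- We prove global linear convergence from a small random start with $m\gtrsim\nu^2K\log m$. A lower bound matches this for typical filters and for worst-case filters.
- For the algorithm of Anonymous (2026), we reduce the sample size from $K^3\log^{11}m$ to $\nu^2K\log^3m$ and enlarge the range of step sizes.
- We develop a leave-block-out argument that treats both stages at once and needs no random-sign sequences.

## 2 Randomly Initialized Wirtinger Flow

Write $z=(h,x)$ and $l_j=b_j^{\mathsf H}hx^{\mathsf H}a_j-y_j$. The loss and its Wirtinger gradients are

$$f(z)=\sum_j|l_j|^2, \tag{2}$$

$$\nabla_hf=\sum_jl_jb_ja_j^{\mathsf H}x,\qquad\nabla_xf=\sum_j\bar l_ja_jb_j^{\mathsf H}h. \tag{3}$$

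We use the normalized update of Ma et al. (2018):

$$h^{t+1}=h^t-\eta_t\frac{\nabla_hf(z^t)}{\|x^t\|^2},\qquad x^{t+1}=x^t-\eta_t\frac{\nabla_xf(z^t)}{\|h^t\|^2}. \tag{4}$$

**Algorithm 1.** The inputs are the measurements, a radius $\rho$, and a rule for $\eta_t$.

1. Draw $h^0$ and $x^0$ independently and uniformly from the sphere of radius $\rho$ in $\mathbb C^K$.
2. Apply (4) for $t=0,1,2,\dots$

Taking $\rho=1$ and $\eta_t=\eta$ gives the algorithm of Anonymous (2026).

## 3 Main Result: Two-Stage Convergence from Few Samples

Normalize $\|h^\star\|=\|x^\star\|=1$, and let $\mu=\sqrt m\,\|Bh^\star\|_\infty$. We measure error modulo rescaling:

$$\operatorname{dist}(z,z^\star)=\inf_{\lambda\ne0}\big(\|h/\bar\lambda-h^\star\|^2+\|\lambda x-x^\star\|^2\big)^{1/2}. \tag{5}$$

Put $L=\log m$ and $n=m/K$, and regard the frequencies as points of the cycle $\mathbb Z_m$. Define the norm

$$\|h\|_\sharp=\sqrt m\,\max\Bigg\{\frac{\|Bh\|_\infty}{\sqrt L},\ \max_J\Big(\frac1{nL^2}\sum_{j\in J}|b_j^{\mathsf H}h|^4\Big)^{1/4}\Bigg\}, \tag{6}$$

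where $J$ ranges over arcs with at most $6nL^2$ points. Our coherence parameter is $\nu=\max\{1,\|h^\star\|_\sharp\}$. It discounts isolated spectral peaks by a factor $\sqrt{\log m}$.

**Theorem 1 (Global convergence).** *There are numerical constants $c,c_*,C>0$ with the following property. Let $K\ge\log m$, and run Algorithm 1 in one of two settings.*

*(i) Unit start: $\rho=1$, $\ \eta_t=\eta$, $\ 0<\eta\le c/\log^2m$, and $m\ge C\nu^2K\log^3m$.*

*(ii) Small start: $\rho=1/m$, $\ \eta_t=\min\{\eta,\,c_*\|h^t\|\|x^t\|\}$, $\ 0<\eta\le c$, and $m\ge C\nu^2K\log m$.*

*Then, with probability at least $1-C(m^{-10}+e^{-cK})$, there is an index $T$ such that*

$$\operatorname{dist}(z^t,z^\star)\le(1-\eta/2)^{t-T}\qquad\text{for all }t\ge T, \tag{7}$$

*and*

$$T\le\eta^{-1}\big(\tfrac12\log\log m+C\big)\ \text{ in (i)},\qquad T\le C(\log m+\eta^{-1})\ \text{ in (ii)}. \tag{8}$$

*In setting (i) we also have $c/\log m\le\|h^t\|\|x^t\|\le4$ for every $t$.*

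**Proposition 2 (Size of $\nu$).** *Let $K\ge\log m\geq 1$. Every filter satisfies $\nu^2\le\min\{4\mu^2,\,K/\log m\}$. A uniformly random unit vector $h$ satisfies $\|h\|_\sharp\le C$ with probability at least $1-m^{-10}-e^{-cK}$.*

*Proof.* See Appendices A–F. □

The two statements give the following sufficient sample sizes.

- **Uniformly random filter:** $K\log K$ from a small start, and $K\log^3K$ from a unit start.
- **Filter of coherence $\mu$:** $\mu^2K\log m$ and $\mu^2K\log^3m$, respectively.
- **Arbitrary filter:** $K^2$ and $K^2\log^2m$, respectively.

**Remark (Comparison).** Part (i) implies the conclusions of Theorem 1 in Anonymous (2026) under weaker hypotheses. A condition $K\gtrsim\log m$ is implicit in the failure probability $me^{-cK}$ stated there. The initialization lemma of that paper allows failure probability $C/\log K$, which our argument avoids.

**Remark (The cap).** If $\eta\le m^{-3}$ in (ii), Lemmas 8 and 14 show that the cap is never active. Thus the fixed-step update also converges from a small start at this sample size. The cap is what makes the iteration count logarithmic.

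## 4 Why Few Samples Suffice

Rescale the iterate so that $\|h\|=\|x\|=r$. Then (4) is a plain gradient step of length $\gamma_t=\eta_t/r_t^2$. We measure time by the clock $\tau_t=\sum_{s<t}\gamma_s$.

Let $\alpha$ and $\beta$ be the relative sizes of the components of $z$ along $(h^\star,x^\star)$ and $(h^\star,-x^\star)$. In these variables the population flow is

$$\frac{d\log r}{d\tau}=\alpha^2-\beta^2-r^2,\qquad\frac{d\alpha}{d\tau}=\alpha(1-\alpha^2+\beta^2),\qquad\frac{d\beta}{d\tau}=-\beta(1+\alpha^2-\beta^2). \tag{9}$$

### 4.1 Stage I: escape from the saddle

The initial signal has size $\alpha_0\approx K^{-1/2}$. The cubic sample size in Anonymous (2026) makes the sampling error uniformly smaller than this.

We instead compare two starts that differ in their signal coordinate. If the sampling error has a small Lipschitz constant, their relative difference grows exponentially until one of them escapes. Hence only a tiny set of starts can remain near the saddle for clock time $12\log m$.

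### 4.2 Control of the sampling error

The Lipschitz bound holds only at points with well-spread spectra, so we must show that the iterates are such points. Fix the measurements outside one block of frequencies, and let those inside vary.

The resulting trajectories can separate quickly, but only in four real directions. We subdivide those directions after each constant amount of clock time. Over clock time $O(\log m)$ this produces polynomially many cells. Their centers do not depend on the measurements inside the block, so a union bound applies and costs one logarithm.

In the remaining directions, a Lipschitz constant $\delta$ can amplify perturbations by $m^{O(\delta)}$. A small start absorbs this factor. From a unit start we need $\delta\lesssim1/\log m$, which accounts for the two extra logarithms in (i).

### 4.3 Stage II: local contraction

Near the solution, the same Lipschitz bound gives contraction by $1-\eta/2$ per step. The covering argument maintains the bound until the error falls below $m^{-2}$. From then on the bound holds automatically.

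## 5 A Matching Lower Bound

**Theorem 3.** *Consider (4) with $\eta_t=\eta$, or with the capped rule and $\eta<c_*$. Suppose that*

$$m<\tfrac18\,\eta K(\mu^2+\log m).$$

*Then, with probability at least $1-e^{-cK}-e^{-\sqrt m}$, the starting points from which $\operatorname{dist}(z^t,z^\star)\to0$ form a Lebesgue null subset of $\mathbb C^{2K}$.*

Appendix G gives the proof, which is a standard instability argument. At constant $\eta$, every filter therefore needs $m\gtrsim K\log K$. The filter $b_1/\|b_1\|$ has $\mu^2=K$ and needs $m\gtrsim K^2$. These orders match Theorem 1(ii) for typical filters and for the worst case.

## 6 Conclusion and Limitations

At constant step size, Wirtinger flow from a small random start has sample complexity $\Theta(K\log K)$ for typical filters and $\Theta(K^2)$ in the worst case. The fixed-step algorithm with a unit start needs at most two more logarithms.

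We do not know whether those two logarithms are necessary, and part (i) does not cover constant step sizes. For some filters of intermediate coherence, $\nu^2\log m$ exceeds the lower bound $\mu^2+\log m$ by up to one logarithm. The lower bound concerns this algorithm and weakens as $\eta\to0$. We have not treated noise or demixing.

## A Conventions and Population Coordinates

Let $A$ be the matrix with rows $a_j^{\mathsf H}$. Write $u=Bh$, $u^\star=Bh^\star$, and $\|u\|_J^2=\sum_{j\in J}|u_j|^2$. Put $\ell=L$ for the unit start and $\ell=1$ for the small start. Define

$$\delta=\nu\sqrt{\frac Ln},\quad\omega=\frac{\nu^2L}{\sqrt m},\quad\gamma_*=\frac{c_*}\ell,\quad\delta_1=M\delta+\gamma_*,\quad\bar\tau=25L,\quad\kappa=\frac1{100\ell}. \tag{10}$$

These satisfy

$$\sqrt m\,\omega=n\delta^2,\qquad\sqrt{K/L}\;\omega=\nu\delta,\qquad\sqrt{nL}\;\delta=\nu L. \tag{11}$$

**Order of constants.** The large numerical constant $M$ is fixed in Proposition 12. In the lemmas, the constants in $C$, $O(\cdot)$ and $\lesssim$ do not depend on $M$ or $c_*$. After $M$ we choose $c_*$, and then the constants of Theorem 1. We may therefore assume that $\delta_1\ell$ is below any required numerical constant, that $m$ and $n/L$ are large, and that $\eta\le\gamma_*/2$.

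**Windows and blocks.** Partition $\mathbb Z_m$ into $K$ arcs with $\lfloor n\rfloor$ or $\lceil n\rceil$ points, called *windows*. Group consecutive windows into *blocks* of between $L^2$ and $3L^2$ windows. If $K<L^2$, use a single block. Each block has at most $6nL^2$ points. If there are several blocks, each has at least $nL^2/2$ points.

For every arc $J$ allowed in (6), the definition and Cauchy–Schwarz give the first three bounds in

$$\|u\|_\infty\le\sqrt{\tfrac Lm}\,\|h\|_\sharp,\quad\big\||u|^2\big\|_J\le\tfrac{L\sqrt n}m\|h\|_\sharp^2,\quad\|u\|_J\le\tfrac{2L}{\sqrt K}\|h\|_\sharp,\quad\|h\|_\sharp\le\sqrt{\tfrac KL}\,\|h\|. \tag{12}$$

The fourth follows from $\|u\|_\infty^2\le\|h\|^2/n$ and $\|u\|=\|h\|$.

*Proof of Proposition 2.* The deterministic bounds follow from (6) and (12). Let $g\sim\mathcal{CN}(0,I/K)$. The norm $\|g\|_\sharp$ is a maximum of at most $2m^2$ seminorms. Each has mean at most $2$, because $b_j^{\mathsf H}g\sim\mathcal{CN}(0,1/m)$. Each is $\sqrt{K/L}$-Lipschitz by (12). By Gaussian concentration, each exceeds $6$ with probability at most $e^{-16L}$. Finally, $\|g\|\ge1/2$ with probability at least $1-e^{-cK}$, and $g/\|g\|$ is uniform. □

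Fix $C_0\ge3$ such that Proposition 2 gives $\|h\|_\sharp\le C_0-2$.

**Sampling error.** Put $W_j=a_ja_j^{\mathsf H}-I$ and $\xi_j(x)=x^{\mathsf H}W_jx$. For $J\subset\mathbb Z_m$, define $R_J=(R_{J,h},R_{J,x})$ by

$$R_{J,h}(z)=\sum_{j\in J}b_j\big(u_j\xi_j(x)-u_j^\star x^{\star\mathsf H}W_jx\big),\qquad R_{J,x}(z)=\sum_{j\in J}W_j\big(|u_j|^2x-\bar u_j^\star u_jx^\star\big). \tag{13}$$

We omit $J$ when $J=\mathbb Z_m$. Note that $R$ vanishes at $0$ and at every $e^{i\phi}z^\star$. Let

$$e_\pm=(h^\star,\pm x^\star)/\sqrt2,\qquad H=e_+e_+^{\mathsf H}-e_-e_-^{\mathsf H},\qquad\Pi=I-e_+e_+^{\mathsf H}-e_-e_-^{\mathsf H}.$$

If $\|h\|=\|x\|=r$, then (3) reads $\nabla f(z)=(r^2-H)z+R(z)$.

**Equal-norm iterates.** In both settings we analyze the rule $\eta_t=\min\{\eta,\gamma_*r_t^2\}$, where $r_t^2=\|h^t\|\|x^t\|$. For the unit start we will show that $\eta_t=\eta$ throughout. Set

$$\gamma_t=\eta_t/r_t^2\le\gamma_*,\qquad \tau_t=\sum_{s<t}\gamma_s.$$

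The update commutes with $(h,x)\mapsto(h/\bar\lambda,\lambda x)$. We may therefore equalize the two norms after each step, and from now on $z^t$ denotes this representative.

Let $w=\gamma\nabla f(z)$. The numbers $h^{\mathsf H}\nabla_hf$ and $x^{\mathsf H}\nabla_xf$ are conjugate, so $\|h-w_h\|^2-\|x-w_x\|^2=\|w_h\|^2-\|w_x\|^2$. The next iterate is therefore

$$z^+=\big(\lambda^{-1}(h-w_h),\,\lambda(x-w_x)\big)=:z-w+\mathcal E(z,w), \tag{14}$$

where

$$\lambda=\Big(\frac{1+\chi}{1-\chi}\Big)^{1/4},\qquad\chi=\frac{\|w_h\|^2-\|w_x\|^2}{\|z-w\|^2}.$$

These formulas define $\mathcal E$ for all $z\neq0$ and $\|w\|\le\|z\|/4$. It is smooth, homogeneous of degree one, and vanishes to second order at $w=0$. Hence, if $\|w\|\le\vartheta\|z\|$ and $\|w'\|\le\vartheta\|z'\|$ with $\vartheta\le1/20$, then

$$\begin{gathered}|\lambda-1|\lesssim\vartheta^2,\qquad\|\mathcal E(z,w)\|\lesssim\vartheta^2\|z\|,\\ \|\mathcal E(z,w)-\mathcal E(z',w')\|\lesssim\vartheta^2\|z-z'\|+\vartheta\|w-w'\|.\end{gathered} \tag{15}$$

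For the last bound, integrate along the segment if $\|z-z'\|\le\|z\|/2$, and use the second bound otherwise.

## B Uniform Control of the Sampling Error

For a union of windows $J$, define

$$\Xi_J(x)=\frac1n\max_I\Big|\sum_{j\in I}\xi_j(x)\Big|,\qquad\|g\|_{(J)}=\max_{k\in\mathbb Z_m}\|Bg\|_{J+k}\le\|g\|,$$

where $I$ ranges over arcs inside a single window of $J$. The first lemma turns these scalar sums into an operator bound.

**Lemma 4.** *For all $g$ and $x$,*

$$\Big|\sum_{j\in J}\xi_j(x)|b_j^{\mathsf H}g|^2\Big|\lesssim\Xi_J(x)\|g\|_{(J)}^2.$$

*Proof.* Let $V$ be the de la Vallée Poussin kernel of degree at most $2K$. Its Fourier coefficients equal one on $[-K,K]$, and $\int|V|\lesssim1$. Bernstein's inequality for trigonometric polynomials gives $\int|V'|\lesssim K$.

The vector $v=Bg$ satisfies $v_j=m^{-1}\sum_kV(2\pi k/m)v_{j-k}$. So $(v_{j+1}-v_j)_j$ is the convolution of $v$ with a sequence of $\ell_1$ norm $O(1/n)$. Put $\phi_j=|v_j|^2$. Minkowski's inequality and Cauchy–Schwarz give

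$$\sum_{j\in J}|\phi_{j+1}-\phi_j|\lesssim\|g\|_{(J)}^2/n.$$

On a window $I_0$, summation by parts yields

$$\Big|\sum_{I_0}\xi_j\phi_j\Big|\le n\,\Xi_J(x)\Big(\frac1{|I_0|}\sum_{I_0}\phi_j+2\sum_{I_0}|\phi_{j+1}-\phi_j|\Big).$$

Sum over the windows of $J$. □

We next collect concentration bounds for deterministic weights.

**Lemma 5.** *Fix $q\ge1$, $\zeta\in\mathbb C^m$, and unit vectors $x_1,x_2$. With constants depending on $q$, bounds (a) and (b) hold with probability at least $1-m^{-q}$. Bounds (c) and (d) hold with probability at least $1-e^{-qK}$.*

*(a)* $\big|\sum_j\zeta_jx_1^{\mathsf H}W_jx_2\big|\lesssim\sqrt L\|\zeta\|+L\|\zeta\|_\infty$.

*(b)* $\big\|\sum_j\zeta_j(x_1^{\mathsf H}W_jx_2)b_j\big\|\lesssim\|\zeta\|/\sqrt n+\sqrt L\|\zeta\|_\infty$.

*(c)* $\big\|\sum_j\zeta_jW_j\big\|\lesssim\sqrt K\|\zeta\|+K\|\zeta\|_\infty$.

*(d)* $\big\|\sum_j\zeta_jW_jx\big\|^2\lesssim K\sum_j|\zeta_j|^2\big(\xi_j(x)+2\|x\|^2\big)$ *for all $x$ simultaneously.*

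*Proof.* Part (a) is Bernstein's inequality for independent subexponential variables. Part (c) is the same inequality at deviation level $C_qK$, combined with nets of the sphere (Vershynin, 2018, Sections 2.8 and 4.4).

For (b), polarization reduces the claim to $x_1=x_2$. Then $v=Ax_1$ is standard complex Gaussian. The function $\Phi(v)=\|\sum_j\zeta_j(|v_j|^2-1)b_j\|$ satisfies $\mathbb E\Phi^2=\|\zeta\|^2/n$.

By (a) and Lemma 4, the set $\{\|\operatorname{diag}(v)B\|\le C_q\}$ has probability at least $1-m^{-q-1}$. On this set $\Phi$ is $2C_q\|\zeta\|_\infty$-Lipschitz, because for unit $g$,

$$\sum_j\big||v_j|^2-|v_j'|^2\big|\,|b_j^{\mathsf H}g|\le2C_q\|v-v'\|.$$

Extend $\Phi$ from this set with the same Lipschitz constant. The extension has median at most $2\|\zeta\|/\sqrt n$, so Gaussian concentration proves (b).

For (d), let $Q$ index the $K$ largest $|\zeta_j|$. Outside $Q$ we have $|\zeta_j|\le\|\zeta\|/\sqrt K$, so (c) gives $\|\sum_{j\notin Q}\zeta_jW_j\|\lesssim\sqrt K\|\zeta\|$. Part (c) with weights $\mathbf 1_Q$ shows that the rows indexed by $Q$ satisfy $\|A_Q\|\lesssim\sqrt K$. Finally,

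$$\Big\|\sum_Q\zeta_jW_jx\Big\|\le\|A_Q\|\Big(\sum_j|\zeta_j|^2|a_j^{\mathsf H}x|^2\Big)^{1/2}+\sqrt K\|\zeta\|\|x\|,$$

and $|a_j^{\mathsf H}x|^2+\|x\|^2=\xi_j(x)+2\|x\|^2$. □

Let $\mathcal J$ consist of $\mathbb Z_m$, the blocks, and the nonempty complements of blocks.

**Lemma 6.** *There is an event $\mathcal G$ of probability at least $1-Cm^{-10}$ on which the following hold for all $J\in\mathcal J$, all arcs $I$, and all $g,h,x$.*

*(G1)* $\Xi_J(x^\star)\lesssim\delta$.

*(G2)* $\|\sum_IW_jx\|^2\lesssim K\sum_I(\xi_j(x)+2\|x\|^2)$.

*(G3)* $\|\sum_J|b_j^{\mathsf H}h|^2W_j\|\lesssim\delta\,(\|h\|+\|h\|_\sharp/\nu)^2$.

*(G4) Suppose $\|x\|\le3$ and $\Xi_J(x)\le1$. If $\zeta$ is the entrywise product $\overline{Bg}\odot Bh$ or its conjugate, then*

$$\Big\|\sum_J\zeta_jW_jx\Big\|\lesssim\sqrt K\,\|g\|_{(J)}\max_{j\in J}|b_j^{\mathsf H}h|.$$

*Proof.* Since $K\ge L$, parts (c) and (d) of Lemma 5 allow a union bound over $e^{O(K)}m^{O(1)}$ weight vectors. Parts (a) and (d) with indicator weights give (G1) and (G2).

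The unit ball of a complex normed space of dimension at most $K$ has a $1/2$-net with at most $25^K$ points. The norm of a real-bilinear map is at most four times its maximum over a pair of such nets.

For (G3), take nets in the norm $\|h\|+\|h\|_\sharp/\nu$. By (12), the weights $\zeta=\overline{Bh_1}\odot Bh_2$ satisfy $\|\zeta\|\le\delta/\sqrt K$ and $\|\zeta\|_\infty\le\delta^2/K$. Apply Lemma 5(c).

For (G4), take a net for $g$ in $\|\cdot\|_{(J)}$ and a net for $(Bh)|_J$ in the supremum norm. At net points, Lemmas 5(d) and 4 bound the squared left side by

$$CK\sum_J|b_j^{\mathsf H}g|^2\big(\xi_j(x)+2\|x\|^2\big)\lesssim K.$$

For each $x$, bilinearity extends the bound to all $g$ and $h$. □

Call $z$ *tame on $J$* if

$$\|h\|\le3,\qquad\|x\|\le3,\qquad\|h\|_\sharp\le3C_0\nu,\qquad\Xi_J(x)\le9M\delta.$$

Call it *tame* if this holds for $J=\mathbb Z_m$. The sampling error is Lipschitz between tame points.

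**Lemma 7.** *On $\mathcal G$, the following hold for every $J\in\mathcal J$.*

*(a) If $z,z'$ are tame on $J$, then $\|R_J(z)-R_J(z')\|\lesssim\delta_1\|z-z'\|$. In particular, $\|R(z)\|\lesssim\delta_1\|z\|$ for tame $z$.*

*(b) Let $\Lambda>0$. If $\|x\|,\|x'\|\le3\Lambda$, $\ \Xi_J(x')\le\Lambda^2$, and $\sqrt m\|x-x'\|\le n\Lambda$, then*

$$\Xi_J(x)\le\Xi_J(x')+C\Lambda\sqrt m\,\|x-x'\|/n.$$

*(c) Every point within distance $m^{-2}$ of some $e^{i\phi}z^\star$ is tame.*

*Proof.* (a) Write $z-z'=(\Delta_h,\Delta_x)$. The $h$-component of the difference is

$$\sum_Jb_j\Big[\xi_j(x')b_j^{\mathsf H}\Delta_h+u_j\big(\Delta_x^{\mathsf H}W_jx+x'^{\mathsf H}W_j\Delta_x\big)-u_j^\star x^{\star\mathsf H}W_j\Delta_x\Big]. \tag{16}$$

The first term is $O(M\delta\|\Delta_h\|)$ by Lemma 4. Pair the other terms with a unit vector $g$ and apply (G4) to $x$, $x'$ and $x^\star$. By (12), the vectors $u,u',u^\star$ have supremum norm $O(\delta/\sqrt K)$. These terms are therefore $O(\delta\|\Delta_x\|)$.

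The $x$-component is

$$\sum_JW_j\Big[|u_j|^2\Delta_x+\big(\overline{b_j^{\mathsf H}\Delta_h}\,u_j+\bar u_j'\,b_j^{\mathsf H}\Delta_h\big)x'-\bar u_j^\star(b_j^{\mathsf H}\Delta_h)x^\star\Big].$$

Use (G3) for the first term and (G4) with $g=\Delta_h$ for the rest. Taking $z'=0$ gives the last assertion of (a).

(b) Fix a window $I_0$ of $J$. Put $Y^2=\sum_{I_0}(\xi_j(x)+2\|x\|^2)$, and define $Y'$ from $x'$ in the same way. Then $Y'\lesssim\sqrt n\Lambda$. For every arc $I\subset I_0$, (G2) gives

$$\Big|\sum_I\big(\xi_j(x)-\xi_j(x')\big)\Big|\lesssim\sqrt K\|x-x'\|(Y+Y').$$

Taking $I=I_0$ yields $Y^2\lesssim n\Lambda^2+\sqrt n\Lambda Y$, so $Y\lesssim\sqrt n\Lambda$. Substitute this back.

(c) Use the last bound in (12), together with (G1) and part (b) for $\Lambda=1$. □

## C Finite-Sample Dynamics in Stage I

This section is deterministic. Define

$$\alpha_s=\frac{|e_+^{\mathsf H}z^s|}{\|z^s\|},\qquad\beta_s=\frac{|e_-^{\mathsf H}z^s|}{\|z^s\|},\qquad\mathcal D(z)=\min_\phi\|z-e^{i\phi}z^\star\|\ge\operatorname{dist}(z,z^\star).$$

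We use two small numerical constants: $\theta\le1/10$, fixed in Lemma 13, and $c_{\rm loc}$, fixed in Lemma 14. Call the start *good* if

$$|h^{\star\mathsf H}h^0|\le\theta\rho/2,\qquad|x^{\star\mathsf H}x^0|\le\theta\rho/2,\qquad\|h^0\|_\sharp\le(C_0-2)\rho.$$

Let $T_\times$ be the first index with $\alpha_s\ge\theta$. Perturbations will be measured against the envelope

$$\Lambda_0=\rho,\qquad\Lambda_{s+1}=\max\{r_{s+1},\,(1-\eta_s+\kappa\gamma_s)\Lambda_s\}.$$

**Lemma 8.** *Let $A\in\mathcal G$ and let the start be good. Suppose that $z^0,\dots,z^{t-1}$ are tame and $\tau_t\le\bar\tau$. Then the following hold for indices $s\le t$.*

*(a) We have $\beta_s\le\theta$, $r_s\le2$, and $r_s\le\Lambda_s\le3$. In one step, each of $r$, $\Lambda$ and $\gamma$ changes by a factor $e^{O(\gamma_s)}$.*

*(b) For the unit start, $r_s^{-2}\lesssim L$ and $\eta_s=\eta$. For the small start, $r_s^{-2}\le m^{5/2}$ and $\|\Pi z^s\|\lesssim\delta_1$, and also $r_s^2\le1/m$ when $s\le T_\times$.*

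*(c) If $T_\times\le t$ and $\tau_t\ge\tau_{T_\times}+4L$, then some index $T$ satisfies $\tau_T\le\tau_{T_\times}+4L$ and $\mathcal D(z^T)\le c_{\rm loc}$. Moreover, $\sum_{s<T}\eta_s$ is at most $\frac12\log L+C$ for the unit start and at most $C$ for the small start.*

*Proof.* All indices below are at most $t$. By (14), (15) and Lemma 7(a),

$$z^{s+1}=z^s+\gamma_s(H-r_s^2)z^s+O(\gamma_s\delta_1r_s). \tag{17}$$

Take norms and project onto $e_\pm$. Since $\gamma_s\le\delta_1$, we obtain

$$\log r_{s+1}=\log r_s+\gamma_s\big(\alpha_s^2-\beta_s^2-r_s^2+O(\delta_1)\big), \tag{18}$$

$$\alpha_{s+1}=\alpha_s+\gamma_s\big(\alpha_s(1-\alpha_s^2+\beta_s^2)+O(\delta_1)\big), \tag{19}$$

$$\beta_{s+1}=\beta_s-\gamma_s\big(\beta_s(1+\alpha_s^2-\beta_s^2)+O(\delta_1)\big). \tag{20}$$

*Step 1: bounds on the norm.* By (18), $r_s$ decreases whenever $r_s\ge3/2$, so $r_s\le2$. The one-step claim in (a) follows from (18) and the definitions. By (20) and induction,

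$$\beta_s\le\tfrac\theta2e^{-\tau_s/2}+C\delta_1\le\theta.$$

Equation (18) also gives $r_{s+1}^{-2}\le e^{2\gamma_s(\beta_s^2+C\delta_1)}(r_s^{-2}+3\gamma_s)$. Hence

$$r_s^{-2}\lesssim(\rho^{-2}+L)e^{C\delta_1L}.$$

This proves both lower bounds on $r_s$. For the unit start it gives $\eta/r_s^2\le CL\eta\le\gamma_*$, so $\eta_s=\eta$.

Since $\Pi H=0$, (17) gives $\|\Pi z^{s+1}\|\le(1-\eta_s)\|\Pi z^s\|+C\gamma_s\delta_1\Lambda_s$. By induction, $\|\Pi z^s\|\le2\rho+C\delta_1\Lambda_s/\kappa$. For the small start this is $O(\delta_1)$, once Step 4 shows that $\Lambda_s\le3$.

*Step 2: before $T_\times$.* For $s\le T_\times$, summing (19) gives $\sum_{k<s}\gamma_k\alpha_k\le2+C\delta_1L$. Then (18) yields

$$\log r_s+\sum_{k<s}\eta_k\le\log\rho+C+C\delta_1L.$$

For the unit start, Step 1 now gives $\sum_{k<s}\eta_k\le\frac12\log L+C$. For the small start we get $r_s\le m^{-3/4}$, and hence $\sum_{k<s}\eta_k\le\bar\tau/m$.

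*Step 3: after $T_\times$.* Let $\theta'$ be a sufficiently small multiple of $c_{\rm loc}^2$. While $\theta\le\alpha_s\le1-\theta'$, (19) increases $\alpha_s$ by at least $\gamma_s\theta\theta'/2$. So $\alpha_s$ reaches $1-\theta'$ within clock time $O(1)$, at an index $T_1$. It stays above $1-2\theta'$ afterwards. For the small start, $r_s\le m^{-1/2}$ up to $T_1$.

For $s\ge T_1$, the inequality $\beta_s^2\le1-\alpha_s^2$ and (18) give

$$\big|\log(r_{s+1}/r_s)-\gamma_s(1-r_s^2)\big|\le9\theta'\gamma_s. \tag{21}$$

While $r_s\le1/2$, this implies $r_{s+1}^2\ge e^{\gamma_s}r_s^2$. By Step 1, that phase lasts for clock time at most $3L$. During it $\eta_s\le r_{s+1}^2-r_s^2$, so it contributes $O(1)$ to $\sum\eta_s$.

After a further clock time $O(1)$, (21) gives $|r_s^2-1|\le18\theta'$. At that index,

$$\mathcal D(z^s)^2=2(r_s-1)^2+4r_s(1-\alpha_s)\le c_{\rm loc}^2.$$

The two phases of bounded clock time also contribute $O(1)$ to $\sum\eta_s$. This proves (c).

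*Step 4: the envelope.* By its definition,

$$\Lambda_s\le\max_{k\le s}\ r_k\exp\sum_{i=k}^{s-1}\gamma_i(\kappa-r_i^2).$$

For the unit start, this is at most $2e^{\kappa\bar\tau}=2e^{1/4}\le3$. For the small start, the terms with $k<T_1$ are at most $m^{-1/2}m^{1/4}$. The terms with $k\ge T_1$ are at most $r_s$ by (21). □

The next lemma compares one step of two trajectories. Primes mark the second trajectory.

**Lemma 9.** *Consider two trajectories, with data $A$ and $A'$, that satisfy the hypotheses of Lemma 8 at index $s$. Suppose their iterates $z,z'$ at that index are tame for their own data, and $1/4\le r/r'\le4$. Put $\Delta=z-z'$ and $\varrho=\|R^A(z)-R^{A'}(z')\|$. Then*

$$\Delta^+=(1-\eta_s+\gamma H)\Delta+(\gamma-\gamma')Hz'-(\eta_s-\eta_s')z'+O\big(\gamma\delta_1\|\Delta\|+\gamma\varrho\big). \tag{22}$$

*Moreover, $|\gamma-\gamma'|\lesssim\gamma\|\Delta\|/r$ and $|\eta_s-\eta_s'|\lesssim\gamma r\|\Delta\|$. For the unit start, $\eta_s=\eta_s'$.*

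*Proof.* Both $\log\gamma$ and $\log\eta_s$ are $2$-Lipschitz functions of $\log r$, and $|r-r'|\le\|\Delta\|$. This gives the two step-size bounds. The last claim is Lemma 8(b).

Subtract the two copies of $w=\eta_sz-\gamma Hz+\gamma R(z)$, and use $\|R^{A'}(z')\|\lesssim\delta_1r$. This gives (22) for $\Delta-(w-w')$, and also $\|w-w'\|\lesssim\gamma(\|\Delta\|+\varrho)$. By (15) with $\vartheta=C\gamma$, the two rebalancing terms differ by $O(\gamma^2(\|\Delta\|+\varrho))$. □

## D Regularity of the Trajectory

We now show that the iterates are tame. Fix a good start. For a block $S$ and an index $i$, put $\pi_{iS}=\max_{j\in S}|b_i^{\mathsf H}b_j|$.

A *state* is a pair $(z,\Lambda)$ with $\|h\|=\|x\|=r$. It is *admissible* if $r\le\Lambda\le3$ and $\|h\|_\sharp\le C_0\nu\Lambda$. This condition does not involve $A$. An admissible state is *$S$-regular* if

- (R1) $\Xi_S(x)\le M\delta\Lambda^2$;
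- (R2) $\|R_S(z)\|\le M\omega\Lambda$;
- (R3) $|b_i^{\mathsf H}R_{S,h}(z)|\le M\pi_{iS}\sqrt{nL}\,\omega\Lambda$ for every $i$.

It is *regular* if it is $S$-regular for every block. Regular states are tame.

Say that $A$ is *alive at time $t$* if $A\in\mathcal G$, $\tau_t\le\bar\tau$, and the states $(z^s,\Lambda_s)$ are regular for all $s<t$. Lemma 8 then applies.

**Lemma 10.** *If $A$ is alive at time $t$, then $(z^t,\Lambda_t)$ is admissible.*

*Proof.* We first show that a regular state satisfies $\|R_h(z)\|_\sharp\lesssim M\nu\delta\Lambda$. Each quantity in the maximum (6) involves only one arc $J$. Call a block *near* if it is within distance $nL^2$ of $J$, and *far* otherwise.

There are $O(1)$ near blocks. By (12), (R2) and (11), each satisfies

$$\|R_{S,h}\|_\sharp\le\sqrt{K/L}\,M\omega\Lambda=M\nu\delta\Lambda.$$

Summing a geometric series gives $|b_i^{\mathsf H}b_j|\le1/(2|i-j|)$, where $|i-j|$ is the cyclic distance. The $k$th far block on either side is at distance $\gtrsim knL^2$. Thus $\sum_{S\text{ far}}\pi_{iS}\lesssim1/(nL)$ for $i\in J$. By (R3),

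$$\sqrt m\,\max_{i\in J}\sum_{S\text{ far}}|b_i^{\mathsf H}R_{S,h}|\lesssim M\sqrt{K/L}\,\omega\Lambda=M\nu\delta\Lambda.$$

This proves the claim.

Write $g_\perp=g-h^\star h^{\star\mathsf H}g$. The claim and Lemma 7(a) give

$$\|(R_h)_\perp\|_\sharp\le\|R_h\|_\sharp+\nu\|R_h\|\lesssim\delta_1\nu\Lambda.$$

By (14) and (15),

$$h_\perp^{s+1}=\lambda^{-1}\big((1-\eta_s)h_\perp^s-\gamma_s(R_h(z^s))_\perp\big),\qquad|\lambda-1|\lesssim\gamma_s^2.$$

The bound $\|h_\perp^s\|_\sharp\le(C_0-1)\nu\Lambda_s$ holds at $s=0$. If it holds at some $s<t$, then $C\delta_1\le\kappa$ gives

$$\|h_\perp^{s+1}\|_\sharp\le(1-\eta_s+C\delta_1\gamma_s)(C_0-1)\nu\Lambda_s\le(C_0-1)\nu\Lambda_{s+1}.$$

Adding the component along $h^\star$ gives $\|h^t\|_\sharp\le C_0\nu\Lambda_t$. The other conditions follow from Lemma 8(a). □

The following covering bound is the main step of the proof.

**Lemma 11.** *Fix a block $S$ and the vectors $(a_j)_{j\notin S}$. Let $\mathcal Z$ be the set of all states $(z^t,\Lambda_t)$, over all values of $(a_j)_{j\in S}$ and all $t$ at which $A$ is alive. There is a subset $\mathcal Z_0\subset\mathcal Z$ with $|\mathcal Z_0|\le m^C$ such that every $(z,\Lambda)\in\mathcal Z$ has some $(z',\Lambda')\in\mathcal Z_0$ with*

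$$\Lambda'\le3\Lambda,\qquad\|z-z'\|\le CM\ell\omega\Lambda.$$

*The constant $C$ does not depend on $M$ or $\eta$.*

*Proof.* *Step 1: two recursions.* Let $A,A'$ agree outside $S$ and be alive at time $s+1$. Suppose the ratios $r_s/r_s'$ and $\Lambda_s/\Lambda_s'$ lie in $[1/4,4]$.

The map $R_{S^c}$ is the same for both data sets, and both iterates are tame on $S^c$. Lemma 7(a) and (R2) give $\varrho\lesssim\delta_1\|\Delta^s\|+M\omega\Lambda_s$. Hence (22) yields

$$\|\Delta^{s+1}\|\le(1+C\gamma_s)\|\Delta^s\|+C\gamma_sM\omega\Lambda_s, \tag{23}$$

$$\|\Pi\Delta^{s+1}\|\le(1-\eta_s)\|\Pi\Delta^s\|+C\gamma_s\big(\delta_1\|\Delta^s\|+M\omega\Lambda_s\big). \tag{24}$$

For (24) we used $\Pi H=0$. The term $(\eta_s-\eta_s')\Pi z'$ vanishes for the unit start. For the small start it is $O(\gamma_s\delta_1\|\Delta^s\|)$ by Lemma 8(b).

*Step 2: clusters.* Put $\sigma=C_2M\omega/\kappa$, where $C_2$ is a large numerical constant. A *cluster at time $t$* is a nonempty set of data alive at $t$ in which every ordered pair satisfies

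$$r_t\le2r_t',\qquad\Lambda_t\le2\Lambda_t',\qquad\|\Pi\Delta^t\|\le\sigma\Lambda_t,\qquad\|(I-\Pi)\Delta^t\|\le\sigma\Lambda_t.$$

We may assume $\mathcal Z$ is nonempty. Then all data alive at time $0$ form one cluster.

Given a cluster at time $t$, let $\gamma^\circ$ be the step of one member. Put $k=\lceil c_1/\gamma^\circ\rceil$, where $c_1$ is a small numerical constant and $\gamma_*\le c_1$. Consider the indices $t\le s\le t+k$.

By Lemma 8(a), as long as a member is alive, its $r$ and $\Lambda$ change by a factor of at most $1.1$. Its steps therefore remain comparable to $\gamma^\circ$. If it survives to $t+k$, its clock advances by an amount comparable to $c_1$.

Step 1 thus applies to any two living members. For small $c_1$, (23) gives $\|\Delta^s\|\le3\sigma\Lambda_s$ throughout this interval. Then (24) gives, by induction,

$$\|\Pi\Delta^{s+1}\|\le\big(1-\eta_s+C\gamma_s(\delta_1+\kappa/C_2)\big)\sigma\Lambda_s\le(1-\eta_s+\kappa\gamma_s)\sigma\Lambda_s\le\sigma\Lambda_{s+1}.$$

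At time $t+k$, the survivors still satisfy the condition on $\Pi\Delta$. Their components $(I-\Pi)z$ lie in a set of diameter $O(\sigma\Lambda)$ in four real dimensions. Their values of $r$ and $\Lambda$ agree within a factor of three. They can therefore be partitioned into $O(1)$ clusters.

Repeating this construction gives a tree with bounded branching and depth $O(\bar\tau/c_1)=O(L)$. It contains $m^{O(1)}$ clusters.

*Step 3: intermediate times.* For each cluster, split its indices $t,\dots,t+k-1$ into at most $m$ runs, each spanning at most $k/m$ steps. By (17), a living trajectory moves by $O(\Lambda/m)=O(\sigma\Lambda)$ within a run.

Take two states from the same cluster and run. Both trajectories are alive at the first index of the run, where they are $O(\sigma\Lambda)$ apart. So the two states are $O(\sigma\Lambda)$ apart, and their envelopes agree within a factor of three. Let $\mathcal Z_0$ contain one state from each cluster and run that has any. Since $\sigma\asymp M\ell\omega$, the lemma follows. □

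We now apply concentration at the centers and transfer it to the iterates.

**Proposition 12.** *Fix a good start. With probability at least $1-Cm^{-10}$, the event $\mathcal G$ holds and every state with $\tau_t\le\bar\tau$ is regular.*

*Proof.* Let $\mathcal F_S$ be the event that $A$ is alive at some time whose state is not $S$-regular. By considering the first irregular state, it suffices to show $\mathbb P(\mathcal F_S)\le m^{-11}$ for each block $S$.

Condition on $(a_j)_{j\notin S}$. The set $\mathcal Z_0$ is then fixed, and its states are admissible by Lemma 10. The event $\mathcal F_S$ is Borel, so by Fubini's theorem no measurable choice of $\mathcal Z_0$ is needed.

*Step 1: bounds at the centers.* We claim that, with conditional probability at least $1-m^{-11}$, every $(z',\Lambda')\in\mathcal Z_0$ satisfies (R1)–(R3) with a numerical constant $C_3$ in place of $M$, and also

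$$\Big\|\sum_{j\in S}(b_j^{\mathsf H}b_i)\,\xi_j(x')\,b_j\Big\|\le C_3L\pi_{iS}\qquad\text{for every }i. \tag{25}$$

Apply Lemma 5 with $q$ large enough for a union bound over centers, arcs and indices. We use (12), $L\le n$ and $\Lambda'\le3$ throughout.

- Part (a) gives $\Xi_S(x')\lesssim\sqrt{L/n}\,\Lambda'^2\le\delta\Lambda'^2$.
- Part (b), with weights $u'$ and $u^\star$ on $S$, gives $\|R_{S,h}(z')\|\lesssim\nu L\Lambda'/\sqrt m\le\omega\Lambda'$.
- The weights $|u'|^2$ and $\bar u^\star u'$ on $S$ satisfy $\|\zeta\|+\sqrt L\|\zeta\|_\infty\lesssim\omega\Lambda'/\sqrt K$. For a fixed unit $x$, part (a) bounds the sum on the right of (d) by $C(\|\zeta\|^2+L\|\zeta\|_\infty^2)$. Hence $\|R_{S,x}(z')\|\lesssim\omega\Lambda'$.
- Part (a) gives $|b_i^{\mathsf H}R_{S,h}(z')|\lesssim\pi_{iS}\nu L^{3/2}\Lambda'/\sqrt K\le\pi_{iS}\sqrt{nL}\,\omega\Lambda'$.
- Part (b) gives (25), because $|S|\le6nL^2$.

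The exponent in Lemma 11 does not depend on $M$, so neither does $C_3$. Fix $M\ge18C_3$, and large enough for Lemma 7(c).

*Step 2: transfer to the iterate.* Suppose these bounds hold and $A$ is alive at a time with state $(z,\Lambda)$. Choose $(z',\Lambda')$ as in Lemma 11. Since $\Lambda'\le3\Lambda$, the center uses at most half of each allowance in (R1)–(R3) for $(z,\Lambda)$.

By (11), $\sqrt m\|z-z'\|/n\lesssim M\ell\delta^2\Lambda$. Lemma 7(b) therefore gives

$$\Xi_S(x)\le\Xi_S(x')+C(\delta\ell)M\delta\Lambda^2.$$

Since $\delta\ell$ is small, (R1) holds. Both $z$ and $z'$ are now tame on $S$. Lemma 7(a) gives

$$\|R_S(z)-R_S(z')\|\le C(\delta_1\ell)M\omega\Lambda,$$

which proves (R2).

For (R3), pair (16) with $b_i$, taking $J=S$. By (25), the first term is $O(L\pi_{iS}\|z-z'\|)$. For the other terms, use (G4) with $b_i$ in the role of $h$, and with $h$ or $h^\star$ in the role of $g$. By (12), $\|h\|_{(S)}+\|h^\star\|_{(S)}\lesssim\nu L/\sqrt K$. The total is at most

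$$C\nu L\pi_{iS}\|z-z'\|\le C(\delta\ell)M\pi_{iS}\sqrt{nL}\,\omega\Lambda,$$

where we used (11). This proves (R3), so $\mathcal F_S$ does not occur. □

## E The Random Start and the End of Stage I

Call a good start *stuck* if $z^s$ is tame and $\alpha_s<\theta$ whenever $\tau_s\le12L$.

**Lemma 13.** *Let $\theta$ be a sufficiently small numerical constant. For every $A\in\mathcal G$, the random start is stuck with probability at most $4m^{-10}$.*

*Proof.* Write $h^0=\rho\big(ph^\star+\sqrt{1-|p|^2}\,g\big)$, where $g\perp h^\star$ is a unit vector. The variable $p$ is independent of $(g,x^0)$ and has density at most $K/\pi$ on $\mathbb C$. Fix $g$ and $x^0$, and suppose that $p\ne p'$ both give stuck starts.

Put $d_s=|e_+^{\mathsf H}\Delta^s|$. Initially, $d_0=\rho|p-p'|/\sqrt2\ge\|\Delta^0\|/2$.

Suppose both clocks are at most $12L$ and $d_s\ge\|\Delta^s\|/2$. Then $\|\Delta^s\|\le2\theta(\|z^s\|+\|z'^s\|)$, so the two norms agree within a factor of two. In (22) we have $\varrho\lesssim\delta_1\|\Delta^s\|$ and $\|Hz'^s\|\le2\theta\|z'^s\|$. By Lemma 8(b), the term $(\eta_s-\eta_s')z'^s$ is zero or $O(\gamma_s\|\Delta^s\|/m)$. Since $\delta_1\le\theta$,

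$$\Delta^{s+1}=\Delta^s+\gamma_s(H-r_s^2)\Delta^s+O(\gamma_s\theta\|\Delta^s\|),$$

with a constant that does not depend on $\theta$.

Let $\psi=d_s/\|\Delta^s\|$. As in (19), its increment is at least $\gamma_s(\psi(1-\psi^2)-C\theta)$. For small $\theta$, the condition $\psi\ge1/2$ therefore persists. Also $\log(d_{s+1}/d_s)\ge\gamma_s(1-r_s^2-C\theta)$. Comparing with (18) gives

$$\frac{d_{s+1}}{\|z^{s+1}\|}\ge e^{\gamma_s/2}\frac{d_s}{\|z^s\|}.$$

Let $s$ be the last index at which both clocks are at most $12L$. Name the trajectories so that $\tau_s\ge11L$. Since $d_s/\|z^s\|\le3\theta\le1$, we obtain

$$|p-p'|/2=d_0/\|z^0\|\le m^{-11/2}.$$

The stuck values of $p$ thus lie in a disc of area $4\pi m^{-11}$. □

*Proof of the Stage I claims in Theorem 1.* By Proposition 2 and the formula $\mathbb P(|p|>a)=(1-a^2)^{K-1}$, the start is good with probability at least $1-m^{-10}-Ce^{-cK}$. Now apply Proposition 12 and Lemma 13. With the probability stated in the theorem, $\mathcal G$ holds, all iterates with $\tau_t\le25L$ are tame, and $\tau_{T_\times}\le12L$.

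Lemma 8(c) supplies an index $T$ with $\tau_T\le16L$ and $\mathcal D(z^T)\le c_{\rm loc}$. For the unit start, $T=\eta^{-1}\sum_{s<T}\eta_s$. For the small start, every step has $\eta_s=\eta$ or $\gamma_s=c_*$, so

$$T\le\eta^{-1}\sum_{s<T}\eta_s+16L/c_*.$$

Both bounds in (8) now follow from Lemma 8(c). □

## F Linear Convergence in Stage II

**Lemma 14.** *There is a numerical constant $c_{\rm loc}\in(0,1)$ with the following property. On $\mathcal G$, if $z^t$ is tame and $\mathcal D(z^t)\le c_{\rm loc}$, then $\eta_t=\eta$, $\ 0.9\eta\le\gamma_t\le1.1\eta$, and*

$$\mathcal D(z^{t+1})\le(1-\eta/2)\,\mathcal D(z^t).$$

*Proof.* Write $z^t=e^{i\phi}(z^\star+\Delta)$ with $\|\Delta\|=\mathcal D(z^t)$. By optimality of the phase, $e_+^{\mathsf H}\Delta$ is real. Thus

$$r_t^2=1+\sqrt2\,e_+^{\mathsf H}\Delta+\|\Delta\|^2/2.$$

Since $\eta\le\gamma_*/2$, the claims about the step follow. Moreover,

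$$(r_t^2-H)(z^\star+\Delta)=(I-H+2e_+e_+^{\mathsf H})\Delta+O(\|\Delta\|^2).$$

The Hermitian matrix on the right has eigenvalues $1$ and $2$. Lemma 7(a) with $z'=e^{i\phi}z^\star$ gives $\|R(z^t)\|\lesssim\delta_1\|\Delta\|$. By (15), the rebalancing term is $O(\gamma_t^2\|\Delta\|^2)$. Therefore

$$\|z^{t+1}-e^{i\phi}z^\star\|\le\big(1-\gamma_t+C\gamma_t(c_{\rm loc}+\delta_1)\big)\|\Delta\|\le(1-\eta/2)\|\Delta\|.\qquad\square$$

*Proof of the Stage II claim in Theorem 1.* Work on the event of Appendix E. From time $T$, Lemma 14 applies as long as $\tau_t\le25L$. It gives $\mathcal D(z^t)\le e^{-(\tau_t-\tau_T)/3}$. Since $\tau_T\le16L$, the error falls below $m^{-2}$ before the clock reaches $25L$.

From then on, Lemmas 7(c) and 14 keep the iterates tame and contracting. This proves (7) for all $t\ge T$.

For the unit start, Lemmas 8(b) and 14 show that $\eta_t=\eta$ at every step. The sequence we analyzed is therefore the fixed-step algorithm. Lemmas 8 and 14 also give the stated bounds on $r_t^2=\|h^t\|\|x^t\|$. □

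## G Proof of the Lower Bound

*Proof of Theorem 3.* Near the solution set, both step rules give $\eta_t=\eta$. The real derivative of (4) at $z^\star$ is $I-\eta\mathcal L^*\mathcal L$, where

$$\mathcal L(g,w)=Bg\odot\overline{Ax^\star}+u^\star\odot\overline{Aw}.$$

Testing on $(b_j/\|b_j\|,0)$ and $(0,a_j/\|a_j\|)$ gives

$$\|\mathcal L\|^2\ge\max_j\max\Big\{\frac Km|a_j^{\mathsf H}x^\star|^2,\ |u_j^\star|^2\|a_j\|^2\Big\}.$$

The variables $|a_j^{\mathsf H}x^\star|^2$ are independent standard exponentials. Their maximum is at least $L/2$ except with probability $e^{-\sqrt m}$. At a fixed index maximizing $|u_j^\star|$, we have $\|a_j\|^2\ge K/2$ except with probability $e^{-cK}$. On these events,

$$\eta\|\mathcal L\|^2\ge\frac{\eta K(\mu^2+L)}{4m}>2.$$

The update induces a map on the manifold of rank-one matrices $hx^{\mathsf H}$. The rescaling directions lie in $\ker\mathcal L$. So the derivative of the induced map at $h^\star x^{\star\mathsf H}$ has an eigenvalue below $-1$.

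We finish as in Lee et al. (2016). Each of the two formulas for $\eta_t$ makes (4) real-analytic on the connected set $\{h\ne0,\ x\ne0\}$. For each formula, the Jacobian determinant at $z^\star$ is a real polynomial in $A$ that equals one at $A=0$. Almost surely it is nonzero. Hence preimages of null sets under (4) are null, and the induced map is a local diffeomorphism at the solution.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose a local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small neighborhood of it lie in an embedded $C^1$ disc of positive codimension.

Every trajectory converging to $h^\star x^{\star\mathsf H}$ eventually enters this disc. The disc lifts to a null subset of $\mathbb C^{2K}$, and the union of its iterated preimages is null. □
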